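# Bounds with a Vanishing Gap on the Entropy of Patterns of I.I.D. Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper and lower bounds are derived on the entropy of the pattern of $n$ i.i.d. symbols from an alphabet of finite size $k$. The letter probabilities $\theta_i$ are divided into bins of width $w$ on the scale $\sqrt{n\theta_i}$. The bounds subtract from the i.i.d. entropy a sum of terms, each depending on only two adjacent bins. If $w$ is at least a constant times $\log^{11}(n/\delta)$, the bounds differ by at most $\delta$, regardless of $k$ and of the probabilities. The terms are expected logarithms of weighted permutation counts. They are not in closed form, but they can be evaluated deterministically, to within $\delta$, with $k\exp(\mathrm{polylog}(n/\delta))$ operations on real numbers. Pairs of bins are necessary: for such widths, every sum over single bins errs by at least $(n/w^2)^{1/3}/100-1$ on some source.

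## I. Introduction

The *pattern* of a sequence is obtained by numbering its distinct letters in the order in which they first appear. Thus "banana" has the pattern 123232. Patterns arose in compression over large or unknown alphabets [4], [5], where they are coded separately from the names of the letters. The cost of such a code is the pattern entropy plus a redundancy. For i.i.d. sources, the minimax redundancy is $n^{1/3}$ up to logarithmic factors [6]. This paper concerns the entropy.

Shamir [1] bounded the pattern entropy by placing the letter probabilities in bins and counting permutations within bins, with separate corrections for rare letters. He refined these bounds in [2] and applied them to specific sources in [3]. The gap between his upper and lower bounds can be linear in $n$. Entropy rates were determined in [7], [8]. Later work studied the entropy of the multiset of letter counts [9], approximated pattern probabilities by relaxations of the permanent [10], and compared shuffled independent samples with i.i.d. ones [11], [12]. To our knowledge, none of this work gives bounds on the pattern entropy whose gap stays bounded over all sources.

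We give a pair of bounds whose gap tends to zero, uniformly over all sources on finite alphabets:
$$
nH_\theta(X)-\Delta_w-\delta\ \le\ H_\theta(\Psi^n)\ \le\ nH_\theta(X)-\Delta_w
\qquad\text{if } w\ge C_0\log^{11}(n/\delta).
$$
As in [1], the decrease $\Delta_w$ is a sum of local terms over a grid. Here permutations are weighted by their likelihood, and adjacent bins are combined by inclusion and exclusion. Rare letters need no correction. On the grid $\boldsymbol\xi$ of [1], with any fixed parameter $\varepsilon>0$, the gap is $\exp(-\Omega(n^{\varepsilon/22}))$.

The main step is to show that, given the pattern, the identities of letters in distant bins are almost independent. Two such letters are rarely confused directly, but a chain of exchanges through intermediate letters could couple them. Fan, Wee and Yang [13] proved a decay of correlations for one-dimensional matchings that have, on average, a bounded number of points per noise width. In our setting, one noise width may contain no letters or polynomially many. We obtain a decay rate that holds for every arrangement. The proof combines the spectral gap theorem of Anari, Liu, Oveis Gharan and Vinzant [14] with the monotone likelihood ratio of the Poisson family, applied at a suitably chosen threshold.

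Section II sets the notation, and Section III reviews earlier bounds and the tools we use. Section IV gives the new bounds and shows that single bins do not suffice. Section V proves the decay estimate behind the lower bound. Section VI shows how to evaluate the bounds.

## II. Notation and Definitions

Let $X^n$, $n\ge2$, be i.i.d. over $\Sigma=\{1,\dots,k\}$, with probabilities $0<\theta_1\le\dots\le\theta_k$. Its pattern is $\Psi^n$, and the entropy of one symbol is $H_\theta(X)$. Logarithms are natural. The symbols $C,c$ denote positive absolute constants that may change from line to line.

Put $\lambda_i=n\theta_i$, and call $\tau_i=\sqrt{\lambda_i}$ the *level* of letter $i$. At most $n$ letters have level at least $1$. Let $Y_i$ be the set of times at which $i$ occurs, and let $N_i=|Y_i|$. For $S\subseteq\Sigma$, the corresponding vectors are $Y_S$ and $N_S$. The *profile* $\Phi_S$ is the multiset $\{N_i:i\in S\}$, zeros included, and $\Phi_S(y)$ is the multiplicity of $y$ in it.

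Define
$$
Z_S=\sum_\sigma\ \prod_{i\in S:\,N_i>0}\theta_{\sigma(i)}^{N_i},
\qquad
\Delta(S)=E\log Z_S-n\sum_{i\in S}\theta_i\log\theta_i, \tag{1}
$$
where $\sigma$ ranges over the injections from $\{i\in S:N_i>0\}$ into $S$. The number $\Delta(S)$ depends only on $n$ and on the probabilities in $S$. It is zero if $|S|\le1$. If the letters of $S$ are equiprobable and all occur, then $Z_S/\prod_{i\in S}\theta_i^{N_i}=|S|!$. So $\Delta(S)$ is a weighted version of the log-factorials of [1].

For $w>0$, bin $b\ge0$ is
$$
\Sigma_b=\{i:\ bw<\tau_i\le(b+1)w\}.
$$
The choice $w=n^{\varepsilon/2}$ gives the grid $\xi_b=b^2/n^{1-\varepsilon}$ of [1]. Set
$$
\Delta_w=\Delta(\Sigma_0)+\sum_{b\ge1}\big[\Delta(\Sigma_{b-1}\cup\Sigma_b)-\Delta(\Sigma_{b-1})\big]. \tag{2}
$$

Given $\delta\in(0,1/2]$, the proofs use the parameters
$$
r=\big\lceil\sqrt{C_1\log(n/\delta)}\,\big\rceil,\qquad \ell=r^2,
$$
where $C_1\ge10^4$ is a sufficiently large absolute constant. Thus $r\ge100$ and $n\le e^{\ell/100}$. The constants in the error estimates do not depend on $C_1$. The *typical event* is
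$$
\mathcal T=\{\,|\sqrt{N_i}-\tau_i|\le r\text{ for all }i\,\}.
$$

## III. Background and Simple Bounds

When all $\theta_i>1/n^{1-\varepsilon}$, the refinement in [2] of the bounds of [1] reads
$$
nH_\theta(X)-\sum_b\log(\kappa_b!)-k\log3-o(1)\le H_\theta(\Psi^n)\le nH_\theta(X)-(1-\varepsilon)\sum_b\log(k_b!)+o(k).
$$
Here $\kappa_b$ counts the letters in bin $b$ of $\boldsymbol\xi$, and $k_b$ does the same for a finer grid. Further terms are needed when rare letters are present. Our starting point is an exact identity.

**Lemma 1.** *For every $S\subseteq\Sigma$,*
$$
\Delta(S)=H(Y_S\mid\Psi^n,Y_{\Sigma\setminus S})=H(N_S\mid\Phi_S)+E\sum_{y\ge1}\log\big(\Phi_S(y)!\big). \tag{3}
$$
*In particular, $H_\theta(\Psi^n)=nH_\theta(X)-\Delta(\Sigma)$.*

*Proof.* Given $\Psi^n$ and $Y_{\Sigma\setminus S}$, it remains to assign distinct letters of $S$ to the unnamed indices. The true assignment has conditional probability $\prod_{i\in S}\theta_i^{N_i}/Z_S$. This gives the first equality. Each arrangement $N_S$ of $\Phi_S$ corresponds to $\prod_{y\ge1}\Phi_S(y)!$ equally likely assignments. This gives the second. ∎

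As in [6], we also use the *Poisson model*, in which the $N_i$ are independent with laws $p_i=\mathrm{Poisson}(\lambda_i)$. Conditioning on $\sum_iN_i=n$ recovers the original model. That event has probability at least $1/(e\sqrt n)$, so every nonnegative function $f$ of the counts satisfies
$$
E_{\rm original}\,f\le e\sqrt n\,E_{\rm Poisson}\,f. \tag{4}
$$
The law of $N_S$ given $\Phi_S$ is the same in both models. In the Poisson model,
$$
P(\mathcal T^c)\le2ne^{-\ell}. \tag{5}
$$
Indeed, a letter with $\lambda_i\ge1$ violates $\mathcal T$ with probability at most $2e^{-\ell}$, by the Chernoff bound. A letter with $\lambda_i<1$ does so with probability at most $P(N_i>\ell)\le\lambda_i/(\ell+1)!$. Both bounds are at most $2\lambda_ie^{-\ell}$.

We use three known variance inequalities. Summing over coordinates extends them to functions with values in a separable Hilbert space, with $\operatorname{Var}F=E\|F-EF\|^2$.

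The first two are the Efron–Stein and Poisson Poincaré inequalities [16, Ch. 3]. Let $\operatorname{Var}_i$ denote the variance in the $i$th argument, with the others fixed. A function of independent arguments satisfies $\operatorname{Var}F\le\sum_iE\operatorname{Var}_iF$. For $N\sim\mathrm{Poisson}(\lambda)$, we have $\operatorname{Var}f(N)\le\lambda E\|f(N+1)-f(N)\|^2$.

For the third, recall that a polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Derivatives in nonnegative directions and substitutions $z_i=0$ preserve stability, unless they give the zero polynomial [15]. Let $\pi$ be a distribution on the $d$-element subsets of a finite set $W$, and suppose that $\sum_I\pi(I)\prod_{i\in I}z_i$ is stable. Writing $J-b$ for $J\setminus\{b\}$, we have
$$
\operatorname{Var}_\pi g\le\sum_{J\subseteq W,\ |J|=d+1}\ \min_x\ \sum_{b\in J}\pi(J-b)\,\|g(J-b)-x\|^2. \tag{6}
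$$
To see this for $d<|W|$, note that the law of $W\setminus I$ also has a stable generating polynomial [15], and hence is strongly log-concave. By [14, Theorem 1.1], its down-up walk has spectral gap at least $1/(|W|-d)$. This walk deletes a uniformly chosen element and then adds one with probability proportional to the resulting weight. The right side of (6) is $|W|-d$ times its Dirichlet form. The case $d=|W|$ is trivial.

Finally, suppose that $U$ has a law $\mu$ with at most $2^m$ atoms. Then $P(-\log\mu(U)>m+z)\le e^{-z}$, and so
$$
E\log^2\mu(U)\le C(m+1)^2. \tag{7}
$$

## IV. Bounds for Alphabets of Any Finite Size

### A. An Upper Bound

**Theorem 1.** *For every source and every $w>0$,*
$$
H_\theta(\Psi^n)\le nH_\theta(X)-\Delta_w .
$$

*Proof.* For $b\ge2$, write $A=\Sigma_0\cup\dots\cup\Sigma_{b-2}$, $B=\Sigma_{b-1}$, $B'=\Sigma_b$ and $\Omega=A\cup B\cup B'$. Telescoping gives
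$$
\Delta(\Sigma)-\Delta_w=\sum_{b\ge2}\gamma_b,\qquad
\gamma_b=\Delta(\Omega)-\Delta(B\cup B')-\Delta(A\cup B)+\Delta(B). \tag{8}
$$
By (3) and the chain rule,
$$
\Delta(A\cup S)-\Delta(S)=H(Y_A\mid\Psi^n,Y_{\Sigma\setminus(A\cup S)})
$$
whenever $S$ is disjoint from $A$. Hence $\gamma_b=I(Y_A;Y_{B'}\mid\Psi^n,Y_{\Sigma\setminus\Omega})\ge0$. ∎

The slack in this bound is the information shared across a whole intervening bin. The lower bound shows that it is negligible.

### B. A Lower Bound

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $n\ge2$, all $\delta\in(0,1/2]$, all $w\ge C_0\log^{11}(n/\delta)$, and every source on a finite alphabet,*
$$
H_\theta(\Psi^n)\ge nH_\theta(X)-\Delta_w-\delta .
$$

*Proof.* We bound $\gamma_b$ in (8). For disjoint $A$ and $S$,
$$
H(N_{A\cup S}\mid\Phi_{A\cup S})=H(\Phi_A\mid\Phi_{A\cup S})+H(N_A\mid\Phi_A)+H(N_S\mid\Phi_S).
$$
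The second form of (3) therefore gives
$$
\gamma_b=\big[H(\Phi_A\mid\Phi_\Omega)-H(\Phi_A\mid\Phi_{A\cup B})\big]
+E\sum_{y\ge1}\log\frac{\Phi_\Omega(y)!\ \Phi_B(y)!}{\Phi_{A\cup B}(y)!\ \Phi_{B\cup B'}(y)!}.
$$
The last sum is at most $\log(n!)$. It vanishes on $\mathcal T$ when $w>2r$, since then no letter of $A$ has the same count as a letter of $B'$.

The bracket is the expected divergence of the law of $\Phi_A$ given $\Phi_{A\cup B}$ from its law given $\Phi_\Omega$. This divergence is the same nonnegative function of the counts in both models. Apply Theorem 4 of Section V with $t=(b-1)w$ and $s=bw$. If $C_0$ is large enough, it bounds the Poisson expectation by $Ce^{-\ell/3}$.

At most $\sqrt n$ of the $\gamma_b$ are nonzero. By (4) and (5),
$$
\sum_b\gamma_b\le en\big(Ce^{-\ell/3}+2ne^{-\ell}\log(n!)\big)\le Ce^{-\ell/4}\le\delta,
$$
provided $C_1$ is large enough. ∎

For any fixed $\alpha>0$, a width of order $\log^{11}n$ thus gives a gap of at most $n^{-\alpha}$. For $w=n^{\varepsilon/2}$ and large $n$, we may take $\delta=n\exp(-(w/C_0)^{1/11})$. This is the gap stated in Section I for the grid $\boldsymbol\xi$.

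### C. Single Bins Do Not Suffice

The next theorem shows that the pairs in (2) cannot be replaced by any choice of single-bin terms.

**Theorem 3.** *Fix $n$ and $w\ge C_0\log^{11}(2n)$. For each $b$, let $f_b$ be any real function of the multiset of probabilities in $\Sigma_b$. Then some source satisfies*
$$
\Big|H_\theta(\Psi^n)-\sum_{0\le b\le\sqrt n/w}f_b\Big|\ge\frac1{100}\Big(\frac n{w^2}\Big)^{1/3}-1 .
$$

*Proof.* Let $m=\lfloor(n/(900w^2))^{1/3}\rfloor$. The claim is trivial if $m=0$, so assume $w\le\sqrt n/30$. Take one group of letters at the levels $3jw$, $1\le j\le m$. Its total probability is at most $1/100$. Take a second group at the levels $3jw+\eta$, with $\eta>0$ small.

Form four sources by including or omitting each group. Complete each source with two more letters. One has probability $1/3$, less the mass of the first group if that group is present. The other has probability $2/3$, less the mass of the second group if that group is present.

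The content of each bin depends on at most one of the two choices. Hence the alternating sums of $\sum_bf_b$ and of $nH_\theta(X)$ over the four sources vanish.

If either group is absent, any two adjacent bins contain at most one letter in total, and $\Delta_w=0$. If both are present, $\Delta_w$ is the sum of $\Delta(S)$ over the $m$ close pairs $S$. As $\eta\to0$, each such term tends to $\log2$ times the probability that a letter of $S$ occurs. It therefore exceeds $0.4$ for small $\eta$.

By Theorems 1 and 2 with $\delta=1/2$, the alternating sum of the four errors has absolute value at least $0.4m-1$. One error is then at least $m/10-1/4$, which implies the claim. ∎

## V. Dependence Between Distant Bins

This section uses the Poisson model throughout. Fix $\Omega\subseteq\Sigma$, consider only letters of $\Omega$, and put $T_s=\{i\in\Omega:\tau_i\le s\}$.

**Theorem 4.** *Let $t\ge100r$ and $A=T_t$. For $t\le s\le\infty$, let $\mu_s$ be the law of $\Phi_A$ given $\Phi_{T_s}$. There is an absolute constant $C_2$ such that*
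$$
K(s):=E\,D(\mu_s\|\mu_\infty)\le Ce^{-\ell/3}\qquad\text{for all } s\ge t+C_2\ell^{11}.
$$

Let $\Pi_s$ denote conditional expectation given $\Phi_{T_s}$ and $N_{\Omega\setminus T_s}$. This information decreases as $s$ grows, and $\Pi_\infty$ conditions only on $\Phi_\Omega$. By independence, $\mu_s$ is also the law of $\Phi_A$ given $\Phi_{T_s}$ and $N_{\Omega\setminus T_s}$.

We show that increasing $s$ by $r^3$ removes an inverse polynomial fraction, in $\ell$, of $K(s)$, up to a negligible error. Lemma 3 shows that a function that is insensitive to the letters near and above a threshold is nearly determined by the counts below it. Lemma 4 bounds the sensitivity of a conditional expectation by the loss incurred in forming it. We begin with an estimate that is used twice.

### A. A Permanent Bound

The use of low nonnegative rank to control a permanent is taken from Anari, Charikar, Shiragur and Sidford [10]. Related comparisons appear in [11], [12]. We prove the form that we need.

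**Lemma 2.** *Let $q\ge100r$. Let $V$ be a set of $m\ge1$ letters with $|\tau_i-q|\le5r$, and let $y_1,\dots,y_m$ be counts with $|\sqrt{y_j}-q|\le5r$. For $u_i\in[0,1]$ and $|v_j|\le1/2$, put $M_{ij}=p_i(y_j)(1+u_iv_j)$. Then*
$$
\operatorname{per}M\le e^{C\ell^2-m}\prod_j\sum_{i\in V}M_{ij}.
$$

*Proof.* Let $\lambda_*=(q-5r)^2$. Up to positive row and column factors, $p_i(y_j)$ equals $\exp[\log(\lambda_i/\lambda_*)(y_j-\lambda_*)]$. Both factors in the exponent are nonnegative, and their product is at most $C\ell$. Truncating the exponential series at a sufficiently large constant multiple of $\ell$ thus has relative error at most $e^{-\ell}\le1/(m+1)$. Also, $1+u_iv_j=(1-u_i)+u_i(1+v_j)$. Consequently $M'\le M\le(1+1/m)M'$ entrywise, where
$$
M'_{ij}=\sum_{d=1}^{D}a_{id}b_{dj},\qquad a_{id},b_{dj}\ge0,\qquad D\le C\ell .
$$
We may assume that each $s_d=\sum_ia_{id}$ is positive. By multilinearity,
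$$
\operatorname{per}M'=\sum_{f:[m]\to[D]}\operatorname{per}(a_{i,f(j)})_{i,j}\ \prod_jb_{f(j),j}.
$$
Suppose that $f$ takes the value $d$ exactly $m_d$ times. The inner permanent is $\prod_dm_d!$ times the coefficient of $\prod_dz_d^{m_d}$ in $\prod_i\sum_da_{id}z_d$. At $z_d=m_d/s_d$ this polynomial is at most $1$, by the arithmetic–geometric mean inequality. With $0^0=1$, the inner permanent is therefore at most
$$
\prod_dm_d!\,(s_d/m_d)^{m_d}\le(e\sqrt m)^De^{-m}\prod_js_{f(j)}.
$$
Sum over $f$, and use $\operatorname{per}M\le e\operatorname{per}M'$ and $m\le n\le e^\ell$. ∎

Let $P_V$ be the law of $\Phi_V$. Let $Q_V$ be the law under which the multiplicities are independent Poisson variables with means $\sum_{i\in V}p_i(y)$, $y\ge0$. For $\varphi=\{y_1,\dots,y_m\}$,
$$
\frac{P_V(\varphi)}{Q_V(\varphi)}=\frac{\operatorname{per}(p_i(y_j))}{e^{-m}\prod_j\sum_ip_i(y_j)}. \tag{9}
$$
Under the hypotheses of Lemma 2, this ratio is at most $e^{C\ell^2}$. For empty $V$ it equals $1$.

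### B. A Variance Bound

Fix an integer $q\ge100r$. Put
$$
T=T_{q+r},\qquad W=\{i\in T:\tau_i\ge q-r\},\qquad \mathcal E(F)=\sum_{i\in W}E\operatorname{Var}_iF .
$$
A count, or the letter that has it, is *low* if the count is less than $q^2$, and *high* otherwise. Let $\Phi_S^{<}$ be the multiset of low counts in $S$.

Let $R$ be the set of letters with levels in $[q,q+1)$, and let $\rho=|R|$. Call $q$ *admissible* if at most $2r\rho$ letters have levels in $[q-r,q)$.

**Lemma 3.** *If $q$ is admissible and $F$ is a function of $\Phi_T$ with $\|F\|\le1$, then*
$$
E\operatorname{Var}(F\mid\Phi_T^<)\le C\ell^{3/2}\,\mathcal E(F)+Cn^2e^{-\ell}.
$$

*Proof.* **Conditioning.** Let $\mathcal L\supseteq\mathcal T$ be the event that all letters of $T\setminus W$ are low. Approximating $F$ by its mean given $\Phi_T^<$ and $\mathcal L$ shows that
$$
E\operatorname{Var}(F\mid\Phi_T^<)\le E\big[1_{\mathcal L}\operatorname{Var}(F\mid\Phi_T^<,\mathcal L)\big]+8ne^{-\ell}.
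$$
Condition on $\mathcal L$ and on $\Phi_T^<=\{y_1,\dots,y_d\}$. Put $h_i=P(N_i\ge q^2)$, and let $\nu_i$ be the law of $N_i$ given that it is high. The set $I\subseteq W$ of high letters has a fixed size, and its law is
$$
\pi(I)\propto\operatorname{per}\big(p_i(y_j)\big)_{i\in T\setminus I,\ j\le d}\ \prod_{i\in I}h_i. \tag{10}
$$
Up to normalization, its generating polynomial is obtained from
$$
\prod_{j\le d}\Big(\sum_{i\in T}\frac{p_i(y_j)}{h_i}\frac{\partial}{\partial z_i}\Big)\prod_{i\in T}h_iz_i
$$
by setting $z_i=0$ for $i\notin W$. It is stable, so (6) applies.

Given $I$, the high counts are independent with laws $\nu_i$. Let $g(I)$ be the conditional mean of $F$. For $a\in I$, let $\mathcal V_a(I)$ be the conditional mean of the variance of $F$ in the single count $N_a\sim\nu_a$. Put $\mathcal V(I)=\sum_{a\in I}\mathcal V_a(I)\le n$. By Efron–Stein,
$$
\operatorname{Var}(F\mid\Phi_T^<,\mathcal L)\le E_\pi\mathcal V+\operatorname{Var}_\pi g .
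$$
Since $h_a\operatorname{Var}_{\nu_a}\le\operatorname{Var}_{p_a}$, we also have $E[1_{\mathcal L}\mathcal V(I)]\le\mathcal E(F)$. It remains to compare $\operatorname{Var}_\pi g$ with $E_\pi\mathcal V$.

**Exchanging two letters.** Let $J$ be a set in (6), and let $a<b$ belong to $J$. We claim that
$$
\pi(J-b)\,\|g(J-b)-g(J-a)\|^2\le\pi(J-a)\,\mathcal V_b(J-a), \tag{11}
$$
and that, if $b\in R$,
$$
\|g(J-b)-g(J-a)\|^2\le Cr\,\mathcal V_b(J-a). \tag{12}
$$
Let $f(y)$ be the mean of $F$ when the letters $i\in J\setminus\{a,b\}$ have counts drawn from $\nu_i$, and there is one further high count $y$. Since $F$ depends only on the profile, $g(J-b)=E_{\nu_a}f$ and $g(J-a)=E_{\nu_b}f$. Jensen's inequality gives
$$
\|g(J-b)-g(J-a)\|^2\le E_{\nu_a}\|f-E_{\nu_b}f\|^2,\qquad
\operatorname{Var}_{\nu_b}f\le\mathcal V_b(J-a). \tag{13}
$$
For high $y$ we have $y_j<y$. Since $\lambda_a\le\lambda_b$, it follows that $p_b(y_j)p_a(y)\le p_a(y_j)p_b(y)$. Comparing the permanents in (10) term by term yields
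$$
\pi(J-b)\,\nu_a(y)\le\pi(J-a)\,\nu_b(y).
$$
Together with (13), this proves (11).

For (12), it suffices to show that $\nu_a\le Cr\,\nu_b$. The ratio $\nu_a(y)/\nu_b(y)$ is largest at $y=q^2$. Stirling's formula gives $\nu_b(q^2)\ge p_b(q^2)\ge c/q$. Also,
$$
\frac1{\nu_a(q^2)}=\sum_{j\ge0}\prod_{i=1}^j\frac{\lambda_a}{q^2+i}\ge\sum_{0\le j\le q/r}\Big(1-\frac{3r}q\Big)^j\ge\frac{cq}r,
$$
because $\lambda_a\ge(q-r)^2$. This proves (12).

**Summing the exchanges.** An integer mean of a Poisson variable is also a median. So each letter of level at least $q$ is high with unconditional probability at least $1/2$. We distinguish two cases.

Suppose first that $\rho\le8\ell$. In (6), choose $x=g(J-\min J)$ and apply (11). This gives
$$
\operatorname{Var}_\pi g\le\sum_{I\ne\emptyset}\pi(I)\,m(I)\,\mathcal V(I),
$$
where $m(I)\le n$ is the number of letters of $W$ that precede $\min I$. If $m(I)>16r\ell+2\ell$, admissibility implies that the first $2\ell$ letters of level at least $q$ exist and are all low. This event has unconditional probability at most $2^{-2\ell}$. After averaging over the conditioning, the bound is at most $Cr\ell\,\mathcal E(F)+n^2e^{-\ell}$.

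Suppose next that $\rho>8\ell$. For the sets $J$ with $|J\cap R|<\rho/4$, choose $x=0$. These sets contribute at most $n\,\pi(|I\cap R|<\rho/4)$. By Hoeffding's inequality, this averages to at most $ne^{-\rho/8}\le ne^{-\ell}$.

For every other $J$, average over the choices $x=g(J-a)$ with $a\in J\cap R$. Use (11) for $b>a$. For $b<a$, use (12) with the two letters interchanged. The term of $J$ is then at most
$$
\frac4\rho\sum_{a\in J\cap R}\Big[\pi(J-a)\,\mathcal V(J-a)+Cr\sum_{b\in J,\ b<a}\pi(J-b)\,\mathcal V_a(J-b)\Big].
$$
Now sum over $J$. In the first part, each set $I=J-a$ arises from at most $\rho$ choices of $a$. In the second, each pair $(J-b,a)$ arises from at most $(2r+1)\rho$ choices of $b$, by admissibility. The total is at most $Cr^2E_\pi\mathcal V$. Both cases give the stated bound. ∎

### C. A Sensitivity Bound

Keep $q$, $T$, $W$ and $\mathcal E$ as above.

**Lemma 4.** *Let $s<q-3r$, and let $G$ be a function of $N_{T_s}$ with $\|G\|\le1$. Then $F=E[G\mid\Phi_T]$ satisfies*
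$$
\mathcal E(F)\le C\ell^5E\|G-F\|^2+Cn^3e^{-\ell}.
$$

*Proof.* We may assume that $W\ne\emptyset$, so that $q^2\le2n$. List the counts of $T$ in increasing order as $y=(y_j)$. Let $\sigma(j)$ be the letter that has count $y_j$, with ties broken uniformly at random. Write $P_y$ and $E_y$ for conditioning on $y$. Under $P_y$, the bijection $\sigma$ has probability proportional to $\prod_j\lambda_{\sigma(j)}^{y_j}$. Writing $G=G(y,\sigma)$, and $\mathbf e_j$ for a unit vector, we obtain
$$
F(y+\mathbf e_j)-F(y)=\frac{E_y\big[\lambda_{\sigma(j)}\big(G(y+\mathbf e_j,\sigma)-F(y)\big)\big]}{E_y\lambda_{\sigma(j)}}. \tag{14}
$$

The Poisson Poincaré inequality gives $\mathcal E(F)\le E\,\Gamma$, where
$$
\Gamma=\sum_{i\in W}\lambda_i\|F(N+\mathbf e_i)-F(N)\|^2\le4n .
$$
Let $\mathcal J=\{j:\sqrt{y_j}\ge q-2r\}$. On $\mathcal T$,
$$
\Gamma\le2q^2\sum_{j\in\mathcal J}\|F(y+\mathbf e_j)-F(y)\|^2. \tag{15}
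$$

Put $V=\{i\in T:\tau_i\ge q-3r\}$, which is disjoint from $T_s$. Let $\mathcal K$ be the event that the following three conditions hold:

1. $\sigma(\mathcal J)\subseteq V$.
2. $|\sqrt{N_i}-q|\le5r$ for all $i\in V$.
3. $P_V(\Phi_V)\ge e^{-\ell}Q_V(\Phi_V)$.

The first two hold on $\mathcal T$, and the third fails with probability at most $e^{-\ell}$. Hence $\beta=P_y(\mathcal K^c)$ satisfies $E\beta\le3ne^{-\ell}$. Note that $\mathcal K$ is determined by $y$ and the set $\sigma^{-1}(V)$.

For $i\in V$, put $u_i=(\lambda_i-(q-3r)^2)/(8qr)\in[0,1]$. Let $\bar u_j$ and $\bar\lambda_j$ be the averages of $u_i$ and $\lambda_i$ over $i\in V$, with weights $p_i(y_j)$. Define $\chi_j=1_{\mathcal K}(\lambda_{\sigma(j)}-\bar\lambda_j)$. We claim that, for every real vector $v$ supported on $\mathcal J$,
$$
E_y\Big(\sum_jv_j\chi_j\Big)^2\le Cq^2\ell^5\|v\|_2^2. \tag{16}
$$
This is a bound of the kind known as spectral independence [17].

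To prove it, scale so that $\|v\|_2=1/2$. Condition further on a value of $\sigma^{-1}(V)$ for which $\mathcal K$ holds. The conditional mean of $\prod_{j\in\mathcal J}(1+v_ju_{\sigma(j)})$ is $\operatorname{per}M/\operatorname{per}(p_i(y_j))$, with $M$ as in Lemma 2. By that lemma, (9) and condition 3, this mean is at most $e^{C\ell^2}\prod_j(1+v_j\bar u_j)$.

For $|z|\le1/2$ we have $e^{z-z^2}\le1+z\le e^z$. So $U=\sum_{j\in\mathcal J}v_j(u_{\sigma(j)}-\bar u_j)$ has conditional moment $Ee^{U}\le e^{C\ell^2}$. Replacing $v$ by $-v$ gives the same bound for $Ee^{-U}$. Therefore $EU^2\le C\ell^4$. Multiplying by $(8qr)^2$ and averaging proves (16).

Now suppose that $\beta\le1/2$. Then $|\mathcal J|\le|V|\le n$, and for $j\in\mathcal J$ the denominator of (14) is at least $q^2/4$. On $\mathcal K$ we have $\sigma(j)\notin T_s$, and so $G(y+\mathbf e_j,\sigma)=G(y,\sigma)$. Since $E_y(G-F)=0$, the numerator of (14) differs from $E_y[\chi_j(G-F)]$ by a vector of norm at most $Cq^2\beta$. The dual form of (16) is
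$$
\sum_{j\in\mathcal J}\big\|E_y[\chi_j(G-F)]\big\|^2\le Cq^2\ell^5E_y\|G-F\|^2 .
$$
Thus the right side of (15) is at most $C\ell^5E_y\|G-F\|^2+Cn^2\beta$. On the event $\mathcal T^c\cup\{\beta>1/2\}$, which has probability at most $8ne^{-\ell}$, use $\Gamma\le4n$. Taking expectations completes the proof. ∎

### D. Contraction

**Lemma 5.** *Let $s\ge100r$ and $s'=s+r^3$. Every function $G$ of $N_{T_s}$ with $\|G\|\le1$ satisfies*
$$
E\|G-\Pi_\infty G\|^2\le C\ell^{13/2}E\|G-\Pi_{s'}G\|^2+C\ell^{3/2}n^3e^{-\ell}.
$$

*Proof.* We first find an admissible integer $q\in[s+4r,\,s'-r]$. Start at $q=\lfloor s'\rfloor-r$. If $q$ is not admissible, one of the $r$ unit intervals to its left contains at least $2\rho+1$ letters. Move $q$ to the left endpoint of that interval, and repeat. After $j$ moves, $\rho\ge2^j-1$ and $q\ge s'-1-r-jr$. Since $\rho\le n$ while $q\ge1$, the process stops within $\log_2(n+1)\le\ell/2$ moves. It stops inside the required range.

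Let $F=\Pi_{q+r}G=E[G\mid\Phi_T]$. On $\mathcal T$, all letters of $\Omega\setminus T$ are high, so $\Phi_T^<=\Phi_\Omega^<$. The function $E[F\mid\Phi_T^<]$, extended by zero and evaluated at $\Phi_\Omega^<$, is determined by $\Phi_\Omega$. Hence
$$
E\|F-\Pi_\infty F\|^2\le E\operatorname{Var}(F\mid\Phi_T^<)+8ne^{-\ell}.
$$
Bound the right side by Lemmas 3 and 4. The claim now follows from
$$
E\|G-\Pi_\infty G\|^2=E\|G-F\|^2+E\|F-\Pi_\infty F\|^2
$$
and $E\|G-F\|^2\le E\|G-\Pi_{s'}G\|^2$. ∎

To pass from variance to divergence, we bound a likelihood ratio. Let $t$, $A$ and $\mu_s$ be as in Theorem 4. Put $s_0=t+2r$ and $\zeta_s=\log[\mu_s(\Phi_A)/\mu_\infty(\Phi_A)]$, so that $K(s)=E\zeta_s$.

**Lemma 6.** *There is $L=C\ell^2$ such that $P(\zeta_s>L)\le5ne^{-\ell}$ for all $s\ge s_0$.*

*Proof.* Let $V=T_{s_0}\setminus A$. For a profile $\varphi$, let $\varphi^-$ be its part in $[0,(t+r)^2]$. Define a measure of total mass at most one by
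$$
\tilde P(\alpha,\varphi)=P_A(\alpha)\,1\{\alpha=\alpha^-\}\,Q_V(\varphi-\alpha).
$$
Since $Q_V$ is a product measure, we can write $\tilde P(\alpha,\varphi)=\tilde\mu(\alpha\mid\varphi^-)\tilde P(\varphi)$. Here $\tilde P(\varphi)$ is the marginal, and $\tilde\mu(\cdot\mid\varphi^-)$ has mass at most one.

By Bayes' rule, $\mu_{s_0}(\Phi_A)=P_A(\Phi_A)P_V(\Phi_V)/P_{A\cup V}(\Phi_{A\cup V})$. On $\mathcal T$ we have $\Phi_A=\Phi_A^-$ and $\Phi_{A\cup V}^-=\Phi_\Omega^-$, and the bound following (9) applies with $q=t$. Therefore, on $\mathcal T$,
$$
e^{\zeta_s}\le e^{C\ell^2}\cdot\frac{\mu_s(\Phi_A)}{\mu_{s_0}(\Phi_A)}\cdot\frac{\tilde\mu(\Phi_A\mid\Phi_\Omega^-)}{\mu_\infty(\Phi_A)}\cdot\frac{\tilde P(\Phi_{A\cup V})}{P_{A\cup V}(\Phi_{A\cup V})}.
$$
In each ratio, the denominator is a true law or conditional law. The numerator is a measure of mass at most one that is determined by the same conditioning information. Each ratio thus has mean at most $1$, and exceeds $e^\ell$ with probability at most $e^{-\ell}$. Now use (5). ∎

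*Proof of Theorem 4.* Let $s\ge s_0$ and $s'=s+r^3$. The law $\mu_\infty$ has at most $2^{\sum_iN_i}$ atoms, and $\zeta_s\le-\log\mu_\infty(\Phi_A)$. Hence $K(s)\le n$. By (7), Lemma 6 and the Cauchy–Schwarz inequality,
$$
E\big[\zeta_s1\{\zeta_s>L\}\big]\le Cn^{3/2}e^{-\ell/2}.
$$
Write $D(\mu_s\|\mu_\infty)=\sum\mu_\infty\,(z\log z-z+1)$, with $z=\mu_s/\mu_\infty$. For $z\le e^L$ the parenthesis is at most $CL(\sqrt z-1)^2$. For larger $z$ it is at most $z\log z$. Thus
$$
K(s)\le C\ell^2E\|\sqrt{\mu_s}-\sqrt{\mu_\infty}\|_2^2+Cn^{3/2}e^{-\ell/2}. \tag{17}
$$

Take $G=\sqrt{\mu_s}$, a unit vector indexed by the values of $\Phi_A$. Every nonnegative random variable $U$ satisfies $E(U-\sqrt{EU^2})^2\le2\operatorname{Var}U$. Since $\Pi_\infty\mu_s=\mu_\infty$, applying this conditionally to each coordinate gives
$$
E\|\sqrt{\mu_s}-\sqrt{\mu_\infty}\|_2^2\le2E\|G-\Pi_\infty G\|^2. \tag{18}
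$$
Divergence dominates squared Hellinger distance, so also
$$
E\|G-\Pi_{s'}G\|^2\le E\|\sqrt{\mu_s}-\sqrt{\mu_{s'}}\|_2^2\le E\,D(\mu_s\|\mu_{s'})=K(s)-K(s'). \tag{19}
$$
The last equality holds for every $s'\ge s$, so $K$ is nonincreasing.

Combining (17), (18), Lemma 5 and (19), we get
$$
K(s)\le\Lambda\,[K(s)-K(s+r^3)]+\epsilon_0,\qquad\Lambda=C\ell^{17/2},\quad\epsilon_0=Ce^{-\ell/3}.
$$
Equivalently, $K(s+r^3)-\epsilon_0\le(1-1/\Lambda)(K(s)-\epsilon_0)$. After $\lceil\Lambda\ell\rceil$ steps from $s_0$, we have $K\le\epsilon_0+ne^{-\ell}$. The distance from $t$ is then $2r+r^3\lceil\Lambda\ell\rceil\le C_2\ell^{11}$. ∎

## VI. Evaluating the Bounds

One bin may contain most of the alphabet, and a direct evaluation of (1) may then be very costly. Narrow bins allow a much shorter computation. We count arithmetic operations, comparisons and logarithms of real numbers.

**Theorem 5.** *Let $n\ge2$, $\delta\in(0,1/2]$ and $w=\lceil C_0\log^{11}(n/\delta)\rceil$. A deterministic algorithm computes $\Delta_w$ to within $\delta$, and hence $H_\theta(\Psi^n)$ to within $2\delta$, using at most $k\exp(C\log^{29}(n/\delta))$ operations.*

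A randomized estimate could instead be based on sampling and the permanent algorithm of [18]. The proof below borrows the pigeonhole support reduction of Eisenbrand and Shmonin [19], and Barvinok's use of Taylor polynomials of log-partition functions [20].

*Proof.* We return to the original model. Each nonempty set $S$ in (2) has its levels in $(u,u+2w]$, for some $u\in\{0,w,2w,\dots\}$. There are $O(\sqrt n)$ such sets. It suffices to compute $E\log Z_S$ for each of them to within $Cn^3e^{-\ell/2}$.

**Truncation.** The quantity $Z_S\le1$ is a function of the multiset $\varphi$ of nonzero counts in $S$. There are at most $2^n$ such multisets, and $P(\varphi)\le n!\,Z_S(\varphi)$. By (7), $E\log^2Z_S\le Cn^4$.

Restrict the expectation to the event that $u-r\le\sqrt{N_i}\le u+2w+r$ for all $i\in S$. By (4), (5) and Cauchy–Schwarz, this changes it by at most $Cn^3e^{-\ell/2}$. If $u=0$, at most $9w^2$ nonzero count values remain.

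**Reducing the number of values.** Suppose that $u\ge w$. Then $|S|\le n$, and all allowed counts are positive and lie in an interval of length at most $16uw$. Moreover, $Z_S=\operatorname{per}(\theta_i^{y_j})$, where the $y_j$ are the counts. Put $m=\ell^3$, and divide the interval into at most $Cw^2m$ cells of length $u/(24wm)$.

Consider replacing at most $m$ counts in one cell by equally many counts in the same cell, with the same power sums of degrees $1,\dots,\ell$. We claim that this changes $\log Z_S$ by at most $2\cdot3^{-\ell}$, whatever the other counts are.

Write the affected counts as $y_0+z_j$, where $y_0$ is the left endpoint of the cell. Put $a_i=\log(\lambda_i/u^2)\in[0,4w/u]$. For some law of $\sigma$ that does not depend on $z$,
$$
\log Z_S=\text{const}+\log(u^2/n)\sum_jz_j+\psi(z),\qquad
\psi(z)=\log E_\sigma\exp\Big(\sum_ja_{\sigma(j)}z_j\Big).
$$
The exponent lies in $[0,1/6]$. For complex $|\omega|\le3$, the expectation in $\psi(\omega z)$ is therefore within $e^{1/2}-1$ of $1$. So $\omega\mapsto\psi(\omega z)$ is analytic there and has modulus at most $2$. By Cauchy's estimate, $\psi(z)$ is within $3^{-\ell}$ of its Taylor polynomial of degree $\ell$. That polynomial is symmetric in $z$, and hence is a function of the first $\ell$ power sums. This proves the claim.

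Suppose that a multiset has $m$ distinct values in one cell. Since $2^m>(mn^\ell+1)^{\ell+1}$, two different subsets of these values have the same power sums of degrees $0,\dots,\ell$. Removing their common elements leaves two disjoint nonempty subsets of equal size. Repeatedly replace one copy of the first subset by one copy of the second, until some value disappears. This takes at most $n$ replacements and preserves the total of the counts.

**Recursion.** Process the letters of $S$ one at a time. The state is a multiset of nonzero counts with total at most $n$. For letter $i$ and each allowed count $y$, multiply the weight by $\theta_i^y/y!$ and, if $y>0$, add $y$ to the state. If $u\ge w$ and a cell now has $m$ distinct values, apply the reduction. Add the weights of equal states.

At the end, multiply the weight of each state with total $n'$ by
$$
\frac{n!}{(n-n')!}\Big(1-\sum_{i\in S}\theta_i\Big)^{n-n'}.
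$$
The result is the probability of the allowed count vectors that lead to that state. Each such vector undergoes at most $n^2$ replacements. By the claim, using the final state in place of the true counts changes $\log Z_S$ by at most $2n^23^{-\ell}$.

Every state has at most $m_*=Cw^2m^2\le C\ell^{28}$ distinct values, so there are at most $(n+1)^{2m_*}$ states. For a final state $\varphi$, the number $Z_S(\varphi)$ is $\prod_y\varphi(y)!$ times the coefficient of $\prod_yz_y^{\varphi(y)}$ in
$$
\prod_{i\in S}\Big(1+\sum_{y:\,\varphi(y)>0}\theta_i^yz_y\Big).
$$
Multiplying the factors in turn requires keeping at most $(n+1)^{m_*}$ coefficients. The total cost, including the searches for subsets, is at most $k\exp(C\ell^{29})$. ∎

## VII. Summary and Conclusions

For every i.i.d. source on a finite alphabet, the decrease from the sequence entropy to the pattern entropy is within $\delta$ of a sum over pairs of adjacent bins, once the bin width is at least $C_0\log^{11}(n/\delta)$. This closes the gap in the bounds of [1], [2] up to a vanishing term, with no condition on the letter probabilities. Sums over single bins of polylogarithmic width cannot achieve this accuracy. The local terms are not in closed form, but they can be evaluated deterministically in quasi-polynomial time. The exponents $11$ and $29$ have not been optimized, and the algorithm is not intended for practical block lengths.
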